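# Truthful Dropout, Variance Thresholds, and the Capacity of Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mou, Zhou, Gao and Wang (2018) made dropout unbiased by reflecting each hidden unit at random about its noiseless value. We ask how much regularization survives this correction in a ReLU network of width $p$ and depth $L$ whose weights are kept with probability $\rho$. There is a transition at exactly $\rho=1/(2p)$. At or below it, a sufficiently deep network can fit nothing. Above it, appending averaging layers reduces the penalty of every nonnegative network to a multiple of its squared output, up to constants. When $\rho p$ is bounded away from $1/2$ and $L\log(2\rho p)\gtrsim\log p$, the number of labels that can be fitted with bounded variance is
$$\Theta\big(p^2L^2\log(2\rho p)\big),$$
with no assumption on the weights. Ordinary dropout fits $O(\rho p^2L^2\log(pL))$ random labels, so the correction moves the keep probability from in front of the logarithm to inside it.

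## 1. Introduction

Dropout (Hinton et al., 2012; Wan et al., 2013) trains a network while deleting a random part of it. One reason to expect good generalization is that the surviving subnetwork has to fit the data alone, and it has fewer parameters. The keep probability should therefore control capacity.

Turning this into a statement about the full network is difficult, because the output under dropout is biased. Mou et al. (2018) removed the bias with *truthful dropout*, whose objective is exactly the squared loss plus a variance penalty. They found its empirical performance comparable to that of ordinary dropout. For one hidden layer and an idealized variance they proved a norm-free generalization bound, and they proposed extending the analysis to deeper networks.

Much is known about dropout without this correction. Its penalty has been computed for linear models (Wager et al., 2013) and deep linear networks (Mianjy & Arora, 2019), and it controls Rademacher complexity for one hidden layer (Arora et al., 2021). The penalty can grow exponentially with depth (Helmbold & Long, 2017). Dropout also limits signal propagation (Schoenholz et al., 2017) and can disconnect the network (Devlin & Sanders, 2025). Approximation under dropout is studied by Manita et al. (2022) and Yao (2026). Without noise, memorization capacity has order $p^2L^2$ up to logarithms (Bartlett et al., 2019; Yang & Yang, 2026). For deep networks under truthful dropout, the only published capacity bound we know is the noiseless VC bound $O(p^2L^2\log(pL))$, which ignores $\rho$.

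In this paper we ask whether the keep probability still controls capacity once dropout is made truthful. Away from a critical value, it does so only logarithmically.

### 1.1. Our Contribution

1. In Section 3, we show that the variance can stay bounded at all depths if and only if $\rho>1/(2p)$ (Theorems 1 and 2). This holds for every width. We also determine the order of the regularizer induced at large depth.

2. In Section 4, we determine the capacity up to absolute constants (Theorem 5). The upper bound replaces the factor $\log(pL)$ of VC theory by $\log(2\rho p)$, although weights and inputs are arbitrary real numbers.

3. In Section 5, we show that the same quantity is the sample size needed for a small generalization error (Theorem 6). Ordinary dropout stops fitting noise much earlier when $\rho$ is small, and so does a different unbiased variant.

The lower bound rests on the fact that independent reflections decorrelate errors having a common source, so later layers can average them away. The upper bound rests on the fact that a unit with moderate relative variance must be fed by many paths of comparable magnitude. A short list of paths, fixed in advance, then suffices to evaluate every such network.

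## 2. Preliminaries

**Notation:** We write $[t]_+=\max\{t,0\}$ and $[n]=\{1,\dots,n\}$, and $\circ$ is the entrywise product. Population and sample averages are $\mathcal P$ and $\mathcal P_n$. We put
$$q=1-\rho,\qquad \kappa=\rho p,\qquad \lambda=\log(2\kappa).$$
Thus $\kappa$ is the expected number of surviving inputs of a unit. We assume $0<\rho\le0.9$; any constant below $1$ would do. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1. Neural Networks and Truthful Dropout

Let $\mathcal H_{p,L}$ consist of the networks
$$h(x)=w_L^T[W_{L-1}\cdots[W_1x]_+\cdots]_+,\qquad W_k\in\mathbb R^{p\times p},\quad w_L,x\in\mathbb R^p .$$
Shorter inputs are padded with zeros. Let $u^{(k)}$ be the noiseless activations, and let $z^{(0)}=u^{(0)}=x$. Truthful dropout (Mou et al., 2018, Algorithm 1) computes
$$z^{(k)}=u^{(k)}+r^{(k)}\circ\Big(\big[\rho^{-1}(B_k\circ W_k)z^{(k-1)}\big]_+-u^{(k)}\Big)$$
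and outputs $\psi h(x)=\rho^{-1}(B_L\circ w_L)^Tz^{(L-1)}$. All mask entries are Bernoulli$(\rho)$, all entries of $r^{(k)}$ are uniform signs, and these variables are independent.

The output is unbiased. With $V(h,x)=\operatorname{var}(\psi h(x))$, the training objective is
$$\mathcal P_n\mathbb E_\psi(\psi h(x)-y)^2=\mathcal P_n(h(x)-y)^2+\mathcal P_nV(h,x).\tag{1}$$

Fix $x$ and a unit with incoming weights $(W_j)$. Let $u_j,v_j$ be the noiseless values and variances in the preceding layer, and let $u,v$ be those of the unit itself. We use throughout the abbreviations
$$t_j=W_ju_j,\qquad s_j=|W_j|\sqrt{v_j},\qquad g=\sum_jt_j .$$
The law of $z^{(k)}-u^{(k)}$ is invariant under sign changes of individual coordinates, so these coordinates are uncorrelated. Since ReLU is $1$-Lipschitz,
$$v\le\frac1\rho\sum_j(s_j^2+qt_j^2),\quad\text{with equality at the output unit.}\tag{2}$$

This is Theorem 5 of Mou et al., with their symbol $q$ read as the keep probability. Under the same reading, their Theorem 4 says that an active unit retains at least half of (2). That factor $1/2$ anticipates our threshold, but the inequality fails in the range we need. For $x=(1,1,1)$ and weights $(1+\delta,1,-2)$ with $\delta\downarrow0$, the variance tends to $2q(1+\rho)/\rho$. This is less than $3q/\rho$ whenever $\rho<1/2$. We use the following estimates instead. All proofs are postponed to the Appendix.

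**Lemma 1.** *There is an absolute constant $C_0\ge2$ such that every hidden unit satisfies the following.*

*(a) If $g>0$, then $\sum_{j:t_j>0}(s_j^2+t_j^2)\le C_0\rho v$.*

*(b) If $\kappa\ge1/2$, then $\sum_j(s_j+|t_j|)\le C_0\sqrt\kappa\,(\sqrt v+[-g]_+)$.*

*(c) If $\kappa<1$, $\nu\ge0$ and $s_j^2\ge\nu t_j^2$ for all $j$, then $v\ge(1-\kappa+\theta\nu)u^2$. Here $\theta=1/(2\kappa)$ for $\kappa\le1/2$, and $\theta=2(1-\kappa)$ otherwise.*

## 3. The Variance Threshold and Induced Regularization

### 3.1. Upper and Lower Bounds on the Variance

We first bound the variance from below, uniformly over all weights.

**Theorem 1.** *Let $h\in\mathcal H_{p,L}$ and $x\in\mathbb R^p$. If $\kappa\le1/2$, then*
$$V(h,x)\ge h(x)^2\sum_{l=1}^{L-1}(2\kappa)^{-l}.$$
*If $\kappa>1/2$ and $L\ge1+1/(2\kappa-1)$, then $V(h,x)\ge c\,h(x)^2/(2\kappa-1)$.*

For $\kappa\le1/2$, the objective (1) is therefore at least $(1-1/L)\mathcal P_ny^2$. No network does appreciably better than predicting zero.

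For the converse, take any $h\in\mathcal H_{p,L}$. Replace its output unit by $p$ hidden units, each with weights $w_L$. Append $K$ hidden layers and an output unit, with all weights equal to $1/p$. The resulting network $h^{[K]}\in\mathcal H_{p,L+K+1}$ computes $[h]_+$.

**Theorem 2.** *If $\kappa>1/2$, then for every $h$, $x$ and $K$,*
$$V(h^{[K]},x)\le\frac{C}{2\kappa-1}[h(x)]_+^2+C(2\kappa)^{-K/3}V(h,x).$$
*If $\kappa>1$, then also*
$$V(h^{[K]},x)\le\frac{q}{\kappa-1}[h(x)]_+^2+\kappa^{-K-1}V(h,x).$$

Signed outputs can be treated by running the construction for $h$ and $-h$ in two blocks of width $\lfloor p/2\rfloor$. This replaces $\kappa$ by $\rho\lfloor p/2\rfloor$.

The expected number of surviving paths from input to output is $\kappa^L$. Hence, for $1/2<\kappa<1$, an ordinary dropout network outputs zero with probability at least $1-\kappa^L$. Truthful dropout has bounded relative variance in this range because the signal travels through the noiseless pass.

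### 3.2. Connections to Data-dependent Regularization

For a function $f$, let $\Theta_L(f)$ be the infimum of $\mathcal P_nV(h,x)$ over all $h\in\mathcal H_{p,L}$ that compute $f$. Theorems 1 and 2, together with the bound $V\ge qh^2/\kappa$ from (2), give the following.

**Corollary 1.** *Let $f\ge0$ be computed by some network of width $p$, with $\mathcal P_nf^2>0$, and let $L\to\infty$. If $\kappa\le1/2$, then $\Theta_L(f)\to\infty$. If $\kappa>1/2$, every limit point of $\Theta_L(f)/\mathcal P_nf^2$ lies between $c/(2\kappa-1)$ and $C/(2\kappa-1)$. If $\kappa>1$, it also lies between $q/\kappa$ and $q/(\kappa-1)$.*

For one hidden layer, the idealized penalty of Mou et al. adapts to the geometry of the inputs. At large depth, the true penalty sees only the size of the predictions, to within a factor $\kappa/(\kappa-1)$ when $\kappa>1$. A reduction of this kind was known for ordinary dropout in *linear* networks with one output (Mianjy & Arora, 2019).

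## 4. Capacity Bounds

Averaging uses up depth, so Corollary 1 does not tell us what a given architecture can do. Mou et al. assume a uniform variance bound $a^2$, and we define capacity accordingly.

Let $\operatorname{cap}(a)$ be the largest $n$ for which there are inputs $x_1,\dots,x_n$ with the following property. For every $y\in\{0,1\}^n$, some $h\in\mathcal H_{p,L}$ satisfies
$$|h(x_i)-y_i|\le\tfrac14\quad\text{and}\quad V(h,x_i)\le a^2\qquad\text{for all }i.$$

### 4.1. Bounding the Capacity from Below

**Theorem 3.** *Suppose $\kappa>1/2$, $p\ge C$ and $L\lambda\ge C\log p$. There is a set of at least $c\,p^2L^2\lambda^2/(1+\lambda)$ points in $\mathbb R^5$ on which every binary labeling is interpolated exactly by some $h\in\mathcal H_{p,L}$, with $V(h,x)\le C/(2\kappa-1)$ at each point.*

The noiseless part of the construction combines known devices: bit extraction (Bartlett et al., 1998; 2019), tables spread over layers (Lu et al., 2021), and digits separated by gaps (Siegelmann & Sontag, 1995). Replicating a few units, in the spirit of von Neumann (1956), limits the growth of the variance. Theorem 2 then removes it.

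### 4.2. Bounding the Capacity from Above

**Theorem 4.** *Suppose $\kappa\ge1/2$, $p\ge2$ and $0<\varepsilon<1$. For any inputs $x_1,\dots,x_n$, the set*
$$\big\{(h(x_i))_{i\le n}:\ h\in\mathcal H_{p,L},\ \max_iV(h,x_i)\le a^2\big\}$$
*has an $\varepsilon$-cover in $\ell_\infty$ whose cardinality has logarithm at most*
$$Cp^2L\left(L\log(4\kappa)+\log\frac{p(1+a)}\varepsilon+\log\Big(1+\frac n{p^2L}\Big)\right).$$

Deriving compression from stability to noise is a familiar idea (Arora et al., 2018). Here, rounding the weights does not suffice, because their exponents are unbounded and can store information. Comparing all $p^L$ path products would deal with the exponents, but would cost $L\log p$ bits per weight.

We show that $(4\kappa)^{O(L)}\operatorname{poly}(p,1+a,1/\varepsilon)$ fixed paths suffice. Comparisons between their products are linear tests in the logarithms of the weights. Their outcomes can then be counted in the manner of Goldberg & Jerrum (1995).

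Combining the three bounds gives our main result.

**Theorem 5.** *If $\rho\le1/(2p)$ and $L>1+2a^2$, then $\operatorname{cap}(a)=0$. If $\kappa\ge2/3$, $p\ge C$, $L\lambda\ge C\log p$ and $C/\kappa\le a^2\le p$, then*
$$c\,p^2L^2\log(2\rho p)\le\operatorname{cap}(a)\le C\,p^2L^2\log(2\rho p).$$

The number $2/3$ can be replaced by any constant above $1/2$, at the cost of changing $c$ and $C$.

## 5. Generalization Error Bounds

Following Mou et al., put
$$\varepsilon_{gen}(h)=\mathcal P(h(x)-y)^2-\mathcal P_n\mathbb E_\psi(\psi h(x)-y)^2 .$$
Assume $y\in[0,1]$. Let $\mathcal H$ consist of the networks in $\mathcal H_{p,L}$ with $|h|\le1$ and $V\le1$ on the support of the input distribution.

**Theorem 6.** *Suppose $\kappa\ge C$ and $L\lambda\ge C\log p$, and let $N_*=p^2L^2\lambda$. For every distribution,*
$$\mathbb E\sup_{h\in\mathcal H}\varepsilon_{gen}(h)\le C\sqrt{\frac{N_*+p^2L\log n}{n}} .$$
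*Conversely, there is a distribution with inputs in $\mathbb R^5$ and independent fair binary labels for which the infimum of (1) over $\mathcal H$ has expectation at most $C(n/N_*+1/\kappa)$. If $n\le cN_*$, every estimator within $1/20$ of that infimum satisfies $\mathbb E\,\varepsilon_{gen}\ge1/10$.*

For comparison, let $h_B$ be the output of ordinary dropout with masks $B$. A single reflection at the output, $h+r(h_B-h)$ with a uniform sign $r$, is also unbiased. Its penalty $\mathbb E(h_B-h)^2$ is of the kind used by Ma et al. (2016). The next statement is a routine consequence of VC theory.

**Proposition 1.** *For any input distribution and independent fair binary labels, the infimum over $\mathcal H_{p,L}$ of the ordinary dropout objective has expectation at least*
$$\frac14-C\sqrt{\frac{\rho p^2L^2\log(pL)}n}.$$
*With a single reflection at the output, it has expectation at least half of this.*

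### 5.1. Discussion about the Bounds

**Dependence on the keep probability:** Take $\rho=p^{-0.9}$ and $C\le L\le p$. Ordinary dropout stops fitting noise after $O(p^{1.1}L^2\log p)$ samples. Truthful dropout continues until order $p^2L^2\log p$, which is the VC dimension without any dropout. Proposition 1 shows that unbiasedness alone does not cause this loss. It comes from reflecting inside the network.

**Scope:** The results concern the objective and its minimizers, and do not describe the trajectory of stochastic gradient descent. The exact threshold is for nonnegative targets. For signed targets we locate it between $1/(2p)$ and $1/(2\lfloor p/2\rfloor)$. We also do not determine the order of the capacity as $\kappa\downarrow1/2$.

## 6. Conclusion

Deep networks under truthful dropout have two regimes, separated at $\rho=1/(2p)$. In one they fit nothing, and in the other their capacity depends only logarithmically on the keep probability. A norm-free theory of this algorithm at large depth must therefore pay for nearly the full capacity of the architecture. Reflecting once at the output preserves unbiasedness and restores the limit that the keep probability places on memorization.

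## References

Arora, R., Bartlett, P., Mianjy, P., and Srebro, N. Dropout: Explicit forms and capacity control. *ICML*, 2021.

Arora, S., Ge, R., Neyshabur, B., and Zhang, Y. Stronger generalization bounds for deep nets via a compression approach. *ICML*, 2018.

Bartlett, P., Maiorov, V., and Meir, R. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

Bartlett, P., Harvey, N., Liaw, C., and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

Devlin, F. and Sanders, J. Dropout neural network training viewed from a percolation perspective. Preprint, 2025.

Goldberg, P. and Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

Haussler, D. and Welzl, E. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.

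Helmbold, D. and Long, P. Surprising properties of dropout in deep networks. *COLT*, 2017.

Hinton, G., Srivastava, N., Krizhevsky, A., Sutskever, I., and Salakhutdinov, R. Improving neural networks by preventing co-adaptation of feature detectors. arXiv:1207.0580, 2012.

Lu, J., Shen, Z., Yang, H., and Zhang, S. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 2021.

Ma, X., Gao, Y., Hu, Z., Yu, Y., Deng, Y., and Hovy, E. Dropout with expectation-linear regularization. arXiv:1609.08017, 2016.

Manita, O., Peletier, M., Portegies, J., Sanders, J., and Senen-Cerda, A. Universal approximation in dropout neural networks. *JMLR*, 2022.

Mianjy, P. and Arora, R. On dropout and nuclear norm regularization. *ICML*, 2019.

Mou, W., Zhou, Y., Gao, J., and Wang, L. Dropout training, data-dependent regularization, and generalization bounds. *ICML*, 2018.

Schoenholz, S., Gilmer, J., Ganguli, S., and Sohl-Dickstein, J. Deep information propagation. *ICLR*, 2017.

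Siegelmann, H. and Sontag, E. On the computational power of neural nets. *J. Comput. Syst. Sci.*, 1995.

von Neumann, J. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.

Wager, S., Wang, S., and Liang, P. Dropout training as adaptive regularization. *NIPS*, 2013.

Wan, L., Zeiler, M., Zhang, S., LeCun, Y., and Fergus, R. Regularization of neural networks using DropConnect. *ICML*, 2013.

Yang, X. and Yang, Y. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589, 2026.

Yao, J.-H. Approximation property of dropout neural networks: Sobolev rates and confidence bounds. arXiv:2610.02253, 2026.

## Appendix

### A. Proof of Lemma 1

Let $B_j$ be the incoming masks and $\tilde g$ the noisy preactivation. For $I\subseteq[p]$, put
$$Y_I=\sum_{j\in I}t_j(B_j/\rho-1),\qquad Z_I=\rho^{-1}\sum_{j\in I}B_jW_j(z_j-u_j).$$
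Then $\tilde g-g=Y_{[p]}+Z_{[p]}$. Given the masks, $Z_I$ is symmetric with variance $\rho^{-2}\sum_IB_js_j^2$.

Let $N=\|[\tilde g-g]_+\|_{L^2}$. By sign invariance, the terms outside $I$ have mean zero given $(B_j,z_j)_{j\in I}$. Jensen's inequality, applied twice, gives
$$N\ge\|[Y_I+Z_I]_+\|_{L^2}\ge\|[Y_I]_+\|_{L^2}.\tag{3}$$
Since $v=\mathbb E([\tilde g]_+-[g]_+)^2$, considering the two signs of $g$ gives
$$N\le\sqrt v+[-g]_+.\tag{4}$$

**Inputs dominated by noise.** Let $H=\{j:s_j\ge2|t_j|\}$. By (3),
$$N\ge\|[Z_H]_+\|_{L^2}-\|Y_H\|_{L^2}\ge\Big(\frac1{\sqrt2}-\frac12\Big)\Big(\frac1\rho\sum_Hs_j^2\Big)^{1/2}.\tag{5}$$

**Positive inputs.** From now on let $I=\{j:t_j>0\}$. A summand $X$ of $Y_I$ equals $t_jq/\rho$ with probability $\rho$, and equals $-t_j$ otherwise.

Suppose $\rho\le1/2$, and let $\phi(y)=y|y|$. Since $\phi'$ is convex, its average $A(s)$ over $[y-s,y+s]$ is nondecreasing in $s$. Hence
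$$\mathbb E\phi(y+X)-\mathbb E\phi(y-X)=2qt_j\big(A(t_jq/\rho)-A(t_j)\big)\ge0 .$$
Negating the summands one at a time gives $\mathbb E\phi(Y_I)\ge\mathbb E\phi(-Y_I)$. Therefore $\mathbb E[Y_I]_+^2\ge\frac12\mathbb EY_I^2$.

Suppose $\rho>1/2$. The points $\pm t_jq/\rho$ lie between the two atoms of $X$. Thus $X$ dominates the uniform law on these points in convex order, and we may replace each summand by this symmetric variable.

In both cases, (3) yields
$$N^2\ge\frac{q^2}{2\rho}\sum_It_j^2.\tag{6}$$

**Parts (a) and (b).** Part (a) follows from (4)–(6), since $s_j<2|t_j|$ outside $H$. By Cauchy–Schwarz, (5) and (6) give $\sum_Hs_j+\sum_It_j\le C\sqrt\kappa N$. Also,
$$\sum_j|t_j|=2\sum_It_j-g,\qquad \sum_{j\notin H}s_j\le2\sum_j|t_j|.$$
Together with (4), these prove (b).

**Part (c).** We may assume $g>0$, and rescale so that $u=g=1$. All incoming edges are dropped with probability $q^p\ge1-\kappa$. Since
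$$([\tilde g]_+-1)^2\ge\mathbf 1\{\tilde g\le0\}+[\tilde g-1]_+^2,$$
we have $v\ge1-\kappa+N^2$.

Put $\alpha_j=[t_j]_+/\sum_It_l$. The denominator is at least $1$, so $s_j^2\ge\nu\alpha_j^2$. If an edge with $\alpha_j\ge\rho$ survives, then $Y_I\ge0$. By (3) and conditional symmetry,
$$N^2\ge\frac12\,\mathbb E\Big[\mathbf 1\{Y_I\ge0\}\,\rho^{-2}\sum_IB_js_j^2\Big]\ge\frac\nu{2\rho}\sum_{\alpha_j\ge\rho}\alpha_j^2 .$$
Suppose exactly $\omega p$ indices have $\alpha_j<\rho$. Then $\omega<1$ because $\kappa<1$, and Cauchy–Schwarz gives
$$\sum_{\alpha_j\ge\rho}\alpha_j^2\ge\frac{(1-\kappa\omega)^2}{(1-\omega)p}.$$
For $\kappa\le1/2$, the numerator is at least $1-\omega$. In general it equals $((1-\kappa)+\kappa(1-\omega))^2$, which is at least $4\kappa(1-\kappa)(1-\omega)$. In either case $N^2\ge\theta\nu$. ∎

### B. Proofs for Section 3

**Proof of Theorem 1.** For $\kappa<1$, Lemma 1(c) and induction show that every unit in hidden layer $k$ satisfies $v\ge\nu_ku^2$, where
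$$\nu_k=(1-\kappa)\sum_{l=0}^{k-1}\theta^l .$$
For $\kappa\ge1$, put $\nu_k=0$. The equality in (2) and Cauchy–Schwarz give
$$V(h,x)\ge\frac{\nu_{L-1}+q}{\kappa}\,h(x)^2 .$$
For $\kappa\le1/2$, use $1-\kappa\ge1/2$. For $1/2<\kappa\le3/4$, use $1-\theta=2\kappa-1$ and $\theta^{L-1}\le1/e$. For $\kappa\ge3/4$, the term $q/\kappa$ suffices. ∎

**Proof of Theorem 2.** Number the new hidden layers $0,\dots,K$. All their units have noiseless value $u=[h(x)]_+$. Within layer $k$, the errors $\xi_j=z_j-u$ have a common law. Put $v_k=\mathbb E\xi_j^2$ and $m_k=\mathbb E|\xi_j|$.

By (2), we have $v_0\le V(h,x)$ and $v_{k+1}\le(v_k+qu^2)/\kappa$, and the output variance equals $(v_K+qu^2)/\kappa$. Iterating proves the second assertion. It implies the first for $\kappa\ge3/2$, where $\kappa\ge(2\kappa)^{1/3}$.

Now let $1/2<\kappa<3/2$. A preactivation in layer $k+1$ is $Y+Z$, where
$$Y=\frac u\kappa\sum_jB_j,\qquad Z=\frac1\kappa\sum_jB_j\xi_j .$$
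We have $\mathbb EY=u$, $\mathbb EY^2\le3u^2$ and $\mathbb E(YB_j)\le3\rho u$. Symmetry gives $\mathbb E[Z]_+^2=v_k/(2\kappa)$. From $[Z]_+\le\kappa^{-1}\sum_jB_j[\xi_j]_+$, we get
$$\mathbb E[Z]_+\le m_k/2,\qquad \mathbb E(Y[Z]_+)\le3um_k/2.$$

The activation $A=[Y+Z]_+$ satisfies $A\le Y+[Z]_+$, $|A-u|\le A+u$ and $(A-u)^2\le A^2+u^2$. Hence
$$m_{k+1}\le2u+\frac{m_k}2,\qquad v_{k+1}\le\frac{v_k}{2\kappa}+4u^2+3um_k .$$
The first inequality gives $m_k\le4u+2^{-k}\sqrt{v_0}$. Substituting into the second,
$$v_{k+1}\le\frac{v_k}{2\kappa}+19u^2+4^{-k}v_0 .$$
Since $2\kappa<3$, iteration gives $v_K\le57u^2/(2\kappa-1)+13(2\kappa)^{-K}v_0$. The formula for the output variance finishes the proof. ∎

### C. Proof of Theorem 3

Let $Q=2^b$ be the largest power of two not exceeding $2\sqrt{2\kappa}$. Then $2\le Q\le3\sqrt p$, and $b$ is within constant factors of $1+\lambda$. Put $m=\lfloor p/10\rfloor$, and let $K\ge1$ be chosen later. The $m^2K^2b$ inputs are
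$$x=(1,\alpha,\beta,\tau,\sigma),\qquad \alpha\in[mK],\ \beta\in[m],\ \tau\in[K],\ \sigma\in[b].$$
Given a labeling, let $D_\tau(\alpha,\beta)\in\{0,\dots,Q-1\}$ have the label of $x$ as its $\sigma$-th bit. Define
$$S(\alpha,\beta)=\sum_{l=1}^K2D_l(\alpha,\beta)(2Q)^{-l}\in[0,1).$$
The network carries its five inputs forward through identity units, and the constant input supplies biases. It also carries two nonnegative registers, initially zero.

**Lookup.** Stage $l\in[K]$ has four layers. Write $\alpha_k=(l-1)m+k$ for $k\in[m]$.

1. Compute $[\pm(\alpha-\alpha_k)]_+$ and $[\pm(\beta-k)]_+$.
2. Compute $e_k=[1-|\alpha-\alpha_k|]_+$ and $|\beta-k|$.
3. Compute $f_k=\big[\sum_{k'}S(\alpha_{k'},k)e_{k'}-|\beta-k|\big]_+$.
4. Add $\sum_kf_k$ to the first register.

After all $K$ stages, that register holds $S_1=S(\alpha,\beta)$.

**Extraction.** Define $S_{l+1}=2QS_l-2D_l\in[0,1)$. For $1\le k<Q$,
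$$\mathbf 1\{D_l\ge k\}=[2QS_l-2k+1]_+-[2QS_l-2k]_+ .$$
Both $D_l$ and its bits are linear combinations of these indicators with coefficients in $\{-1,0,1\}$. Stage $l\in[K]$ has three layers.

1. Compute $[2QS_l-k]_+$ for $0\le k<2Q$. Also compute the comparison units $[\pm(\tau-l)]_+$ and $[\pm(\sigma-k)]_+$ for $k\in[b]$.
2. Compute $S_{l+1}$, and compute $[\operatorname{bit}_k(D_l)-|\tau-l|-|\sigma-k|]_+$ for $k\in[b]$.
3. Add these last $b$ units to the second register.

The output reads the second register and equals the label. The depth so far is $7K+1$.

**Replication.** Call a unit *thin* if it is an input, is created in steps 1–3 of a lookup stage, or is a comparison unit. Call all other units *thick*. For large $p$:

- Each layer has at most $p/2$ thin units and $7Q$ thick units.
- Each directed path contains at most four thin units. Indeed, thin hidden units read only the inputs, their carried copies, and thin units of their own stage.
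- Weights between thick units have magnitude at most $2Q$. All weights and noiseless values have magnitude at most $pK$.

Replace each thick hidden unit by $R=\lfloor p/(14Q)\rfloor$ copies, dividing its outgoing weights by $R$. The function is unchanged, the width is at most $p$, and $\rho R\ge\kappa/(28Q)\ge1/112$.

In terms of the units and weights before replication, (2) becomes
$$v_i\le\sum_j\frac{W_{ij}^2}{\rho R_j}(v_j+u_j^2),$$
where $R_j=R$ for thick units and $R_j=1$ for thin ones. Unroll this over all paths ending at the output. There are at most $(CK)^5p^4(7Q)^{7K+1}$ of them. An edge between thick units contributes a factor at most $448Q^2$. Each path has at most eight other edges, and each contributes at most $(pK)^C$ because $1/\rho\le2p$. Thus, at every input in our set, the output variance is at most
$$V_0=\exp\big(C(Kb+\log p)\big).$$

**Averaging.** Choose $K=\lfloor c_1L\lambda/b\rfloor$ for a small absolute constant $c_1$. The hypothesis $L\lambda\ge C\log p$ ensures $K\ge1$ and $7K+2\le L/2$. Apply Theorem 2 using all remaining layers, of which there are at least $L/2$. Its second term is at most $Ce^{-\lambda L/6}V_0\le1/p$. The final variance is therefore at most $C/(2\kappa-1)$. The number of inputs is $m^2K^2b\ge c\,p^2L^2\lambda^2/(1+\lambda)$. ∎

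### D. Proof of Theorem 4

Set
$$\Lambda=2C_0\sqrt\kappa,\qquad \eta=\frac{\varepsilon\Lambda^{-L}}{1+a},\qquad \eta_k=\Lambda^k\eta,\qquad T=\frac{(C_0\kappa)^L}{\eta^2},\qquad M=\Big\lceil\frac{C_1p^2T}\eta\Big\rceil,$$
where $C_1$ is a sufficiently large absolute constant. Note that $\Lambda\ge2$, and $\eta_k\le1$ for $k\le L$.

A unit $i$ in layer $k$ is the endpoint of $p^k$ paths $\pi=(j_0,\dots,j_k)$ from the input layer. Give such a path the value
$$\mu_\pi=p^k\,|x_{j_0}|\prod_{l=1}^k|W_l(j_l,j_{l-1})| .$$

**Step 1: many paths reveal the scale of a unit.** We claim that if a hidden unit satisfies $u_i>\eta\sqrt{v_i}$, then at least a fraction $1/(4T)$ of its paths satisfy
$$u_i/4\le\mu_\pi\le4Tu_i.\tag{7}$$

For an active unit $i$ in layer $k$, let $A_i$ be the set of its paths along which every term $W_l(j_l,j_{l-1})u^{(l-1)}_{j_{l-1}}$ is positive. Induction on $k$ gives
$$\sum_{\pi\in A_i}p^{-k}\mu_\pi\ge u_i,\qquad \sum_{\pi\in A_i}(p^{-k}\mu_\pi)^2\le(C_0\rho)^kv_i .$$
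The first inequality uses $\sum_{t_j>0}t_j\ge u_i$. The second uses Lemma 1(a), through the terms $t_j^2$ for $k=1$ and the terms $s_j^2$ afterwards.

For a uniformly random path, $X=\mu_\pi\mathbf 1\{\pi\in A_i\}/u_i$ therefore has $\mathbb EX\ge1$ and $\mathbb EX^2\le T$. The events $X<1/4$ and $X>4T$ each contribute at most $1/4$ to the mean. Cauchy–Schwarz on the remaining event proves the claim.

**Step 2: a fixed list of paths.** Represent a path by the incidence vector of its input coordinate and its edges, in dimension at most $D=p^2L$. Then $\log\mu_\pi$ is linear in this vector. So, as the weights and input vary, every set of the form (7) is cut out by a slab. Zero factors are handled by replacing $\log0$ with a sufficiently negative number. These sets therefore have VC dimension $O(D)$.

We use the ε-net theorem of Haussler & Welzl (1987). For a family of subsets of a finite set with VC dimension $d$, it provides $O((d/\delta)\log(d/\delta))$ points meeting every member of density above $\delta$.

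Taking $\delta=1/(5T)$, we obtain for each hidden unit $i$ a list $\Pi_i$ of at most $(pLT)^C$ paths. The list is independent of $h$ and $x$, and contains a path satisfying (7) whenever $u_i>\eta\sqrt{v_i}$. For an input unit, let $\Pi_i$ consist of the trivial path. For the output, let $\Pi_i$ consist of one dummy path with value $1$.

**Step 3: the record.** Write $\pi'i$ for the extension of a path $\pi'$ to a unit $i$ in the next layer. The *record* of $h$ at $x$ consists of the signs of all weights, together with the signs of
$$\mu_{\pi'i}-\frac lM\,\mu_\pi\qquad(\pi\in\Pi_i,\ \pi'\in\Pi_j,\ l\in[M^2])\tag{8}$$
for all edges $j\to i$. Given $x$, the record determines which path values vanish. When $\mu_\pi\ne0$, it determines whether $\mu_{\pi'i}/\mu_\pi\le M$, and if so gives this ratio to within $1/M$.

The number $J$ of tests (8) satisfies
$$\log J\le C\Big(L\log(4\kappa)+\log\frac{p(1+a)}\varepsilon\Big).$$
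Fix the $n$ inputs and the signs of the weights. Each test is then constant, or is the sign of an affine function of the logarithms of the nonzero weight magnitudes. Any $nJ$ affine functions on $\mathbb R^D$ have at most $(C(1+nJ/D))^D$ sign patterns. Including the at most $3^D$ choices of weight signs, the number of joint records obeys the bound in the theorem.

It remains to recover $h(x)$ to within $\varepsilon$ from $x$ and the record, when $V(h,x)\le a^2$.

**Step 4: decoding hidden units.** For each input or hidden unit $j$ in layer $k$, we compute a path $\pi_j\in\Pi_j$ and a coefficient $\gamma_j$. The coefficient is zero or satisfies $1/(16T)\le|\gamma_j|\le8$. The number $\hat u_j=\gamma_j\mu_{\pi_j}$, which the decoder need not know, will satisfy
$$|\hat u_j-u_j|\le\eta_k\sqrt{v_j}.\tag{9}$$
At the input layer, take $\gamma_j=\operatorname{sign}(x_j)$.

For a unit $i$ in layer $k\ge1$, put
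$$\hat g=\sum_jW_{ij}\hat u_j=\frac1p\sum_j\operatorname{sign}(W_{ij})\gamma_j\,\mu_{\pi_ji}.$$
Call $\pi\in\Pi_i$ *usable* if $\mu_\pi\ne0$ and $\mu_{\pi_ji}\le M\mu_\pi$ whenever $\gamma_j\ne0$. For a usable path, the record yields a number $\gamma$ with $|\gamma-\hat g/\mu_\pi|\le8/M$. At a hidden unit, accept the first usable path with $\gamma\in[1/(16T),8]$, and set $(\pi_i,\gamma_i)=(\pi,\gamma)$. If there is none, set $\gamma_i=0$ and choose $\pi_i$ arbitrarily.

We now verify (9). By induction and Lemma 1(b),
$$|\hat g-g|\le\eta_{k-1}\sum_js_j\le\frac{\eta_k}2\big(\sqrt{v_i}+[-g]_+\big).$$
Since $\eta_k\le1$, considering the two signs of $g$ gives
$$\big|[\hat g]_+-u_i\big|\le\frac{\eta_k}2\sqrt{v_i}.\tag{10}$$
We also have, whenever $\gamma_j\neq0$,
$$\mu_{\pi_ji}=\frac{p|W_{ij}\hat u_j|}{|\gamma_j|}\le16pT(|t_j|+s_j).\tag{11}$$

*Suppose a path is accepted.* Then $|\hat u_i-\hat g|\le8\mu_\pi/M\le128T\hat u_i/M$. So $\hat g>0$ and $|\hat u_i-\hat g|\le256T\hat g/M$. Lemma 1(b) gives $u_i\le C_0\sqrt{pv_i}$, and hence $\hat g\le(C_0\sqrt p+1)\sqrt{v_i}$ by (10). By the choice of $M$,
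$$|\hat u_i-\hat g|\le\eta\sqrt{v_i}\le\tfrac12\eta_k\sqrt{v_i}.$$
Together with (10), this proves (9).

*Suppose no path is accepted.* We must show $u_i\le\eta_k\sqrt{v_i}$. Otherwise, (10) gives $\hat g\in[u_i/2,3u_i/2]$, and Step 2 supplies $\pi\in\Pi_i$ satisfying (7). By (11), Lemma 1(b), and $\sqrt{v_i}\le u_i/\eta\le4\mu_\pi/\eta$, this path is usable. Moreover $\hat g/\mu_\pi\in[1/(8T),6]$, so its coefficient lies in the acceptance interval. This is a contradiction.

**Step 5: decoding the output.** The equality in (2) and $V(h,x)\le a^2$ give
$$s_j\le a,\qquad |t_j|\le3a,\qquad \sum_js_j\le a\sqrt\kappa .$$
Inequality (11) also holds at the output. Since $1/\eta\ge a$, it shows that the dummy path is usable. The resulting number $\gamma$ satisfies
$$|\gamma-h(x)|\le8/M+\eta_{L-1}a\sqrt\kappa\le\varepsilon .\qquad∎$$

### E. Remaining Proofs

**Proof of Theorem 5.** If $\kappa\le1/2$, fitting the label $1$ requires $V\ge\frac9{16}(L-1)$ by Theorem 1. This exceeds $a^2$, which proves the first assertion.

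The lower bound is Theorem 3. For the upper bound, apply Theorem 4 with $\varepsilon=1/5$ to $n$ points witnessing the capacity. Distinct labelings need distinct cover elements. With $D=p^2L$, the hypotheses give
$$n/D\le C\big(L\lambda+\log(1+n/D)\big),$$
and therefore $n\le CDL\lambda$. ∎

**Proof of Theorem 6.** By (1), $\varepsilon_{gen}(h)\le(\mathcal P-\mathcal P_n)(h(x)-y)^2$. Symmetrize, apply Theorem 4 with $a=1$ and $\varepsilon=1/(2\sqrt n)$, and use Massart's finite class lemma. This gives the upper bound.

For the converse, let $x$ be uniform on the $N\ge cN_*$ points of Theorem 3. Assign to each observed point its first observed label, and label the other points arbitrarily. The network of Theorem 3 lies in $\mathcal H$. Its objective is at most $C/\kappa$ plus the fraction of samples that repeat an earlier input, and that fraction has expectation at most $n/(2N)$.

Every predictor has population risk at least $1/4$. For $\kappa\ge C$ and $n\le cN_*$, the expected infimum of the objective is at most $1/10$. The last assertion follows. ∎

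**Proof of Proposition 1.** Clipping $h_B$ to $[0,1]$ can only reduce its loss. Fix masks $B$ with $w$ surviving weights, and delete units that have no surviving input. A ReLU architecture with $O(w)$ parameters and $L$ layers has pseudodimension $O(wL\log(2w))$ (Bartlett et al., 2019). By symmetrization, contraction and Dudley's bound, the expected uniform deviation of the clipped loss is at most $C\sqrt{wL\log(pL)/n}$.

Every clipped predictor has population risk at least $1/4$. As in Wan et al. (2013), move the average over masks outside the supremum. Jensen's inequality and $\mathbb Ew\le\rho p^2L$ give the first assertion.

With one reflection at the output, the loss on $(x,y)$ is
$$(h(x)-y)^2+\mathbb E_B(h_B(x)-h(x))^2\ge\tfrac12\,\mathbb E_B(h_B(x)-y)^2,$$
which gives the second assertion. ∎
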